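\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{{\mathcal A}}
\def\ep{\varepsilon}
\def\te{\theta}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the characterization of the farthest convex set\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the compact convex sets in $\R^n$ with prescribed mean width and
Steiner point. For every $n\ge2$ and every set $C$ in this class, we prove that
the members of the class farthest from $C$, in the $L^2$ distance of support
functions, are line segments. We identify their directions and give a
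quantitative version with a constant independent of $n$. Harrell and Henrot
obtained the characterization for $n=2$ from a reduction to triangles, which has
no counterpart for $n\ge3$. Our proof uses instead correlation inequalities for
convex functions of a Gaussian vector, together with a stable upper bound for
the variance of a support function.
\end{abstract}

\section{Introduction}
Fix a compact convex set $C$ in $\R^n$, and let $K$ range over the convex sets
having the same mean width and Steiner point. Which $K$ resembles $C$ the least?
In the plane, where the mean width is proportional to the perimeter, Harrell and
Henrot \cite{HH} showed that the answer is a line segment, for the Hausdorff
distance and also for the $L^2$ distance between support functions. We prove
here that the answer for the $L^2$ distance is a segment in every dimension. No
symmetry or regularity is assumed, and we estimate by how much any other set
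falls short.

The main theorem of \cite{HH} says that, in the plane, a strictly convex
quadratic integral of the support function can be maximized only by a triangle
or a segment. For the distance from $C$, triangles are then excluded by
differentiating with respect to their angles. Polygonal optimizers occur for many
other planar functionals \cite{LN,LNP}. What distinguishes triangles and segments
is that they are indecomposable for Minkowski addition. As Bucur, Fragal\`a and
Lamboley point out \cite[Remark 2.2]{BFL}, this property gives no qualitative
information when $n\ge3$, since the indecomposable sets are then dense. We are
not aware of an earlier determination of the farthest set for the $L^2$ distance
in any dimension $n\ge3$.

We therefore compare an arbitrary $K$ directly with the best segment. Evaluating
support functions at a Gaussian vector turns the squared distance into
$\Var h_K-2\Cov(h_K,h_C)+\Var h_C$. Segments maximize the first term, and the
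task is to show that what $K$ loses there cannot be recovered from the second.
For symmetric sets, the extremality of segments for the variance is contained in
the moment comparison of Lata{\l}a and Oleszkiewicz \cite{LO}. A comparison
theorem of Chevet, recently extended in \cite{GS}, also concerns the second
moment of a support function centered at the Steiner point. We need a bound with
a remainder, which we obtain from random planar projections. For the covariance
our starting point is an inequality of Hu \cite{Hu}; see \cite{BHS} for later
developments. We combine it with Chebyshev's inequality for monotone functions on
each of two half-spaces.

Section \ref{sec2} contains the notation, the Gaussian tools and, in Subsection
\ref{secmain}, the statement of the main theorem. Section \ref{sec3} is devoted to
the proof. It opens with two bounds for the variance, continues with a short
Fourier argument for the plane, and ends with the case $n\ge3$.

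\section{Notation and preliminary results}\label{sec2}
\subsection{Notation}
Convex sets are compact and nonempty. The support function
$h_K(y)=\max_{x\in K}x\cdot y$ is regarded as a convex, positively
$1$-homogeneous function on $\R^n$. Let $X$ be a standard Gaussian vector in
$\R^n$, and write $\E f$ for $\E f(X)$. Then $\E h_K$ is a fixed multiple of the
mean width, and $s(K)=\E[Xh_K]$ is the Steiner point. After a translation and a
dilation, our class is
$$\A:=\{K\subset\R^n\text{ convex}:\ s(K)=0,\ \E h_K=1\}.$$
We put $d_2(K,C)^2:=\E(h_K-h_C)^2$, which is $n$ times the mean of
$(h_K-h_C)^2$ over the unit sphere. Throughout,
$$p:=\sqrt{\pi/2},\qquad \beta:=\pi/2-1 .$$
The segments in $\A$ are $\Sigma_v=[-pv,pv]$, $|v|=1$. Their support functions
$h_v(y)=p|v\cdot y|$ have variance $\beta$. To a support function $f$ we attach
the positive semidefinite matrix
$$M_f:=\E[(X\otimes X-\mathrm{Id})f]=\E D^2f .$$
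Homogeneity gives $\tr M_f=\E f$. Norms and scalar products of matrices are those
of Hilbert--Schmidt. We use second derivatives only to prove inequalities that
are stable under Hausdorff convergence, and may then assume that the support
functions are smooth away from the origin.

Given a unit vector $u$, we write $X=(x,z)$ with $x=u\cdot X$ and $z\in u^\perp$,
and denote partial expectations by $\E_x$, $\E_z$. The normalized width and the
\emph{profile} of $f$ in the direction $u$ are
$$w:=\frac{f(u)+f(-u)}{2p},\qquad
a(x):=\E_z\frac{f(x,z)+f(-x,z)}2-wp|x| .$$
On $[0,\infty)$ the profile is convex. It is nonincreasing there because $f$ is
subadditive, and nonnegative by Jensen's inequality. We set
$$\ep:=\E a,\qquad \Gamma:=\E[(1-p|x|)a],\qquad \delta:=\E[(2-x^2)a],$$
adding a subscript $u$ when the direction varies. If $f=h_K$ with $K\in\A$, then
\begin{equation}\label{ident}
w=1-\ep,\qquad \Cov(h_u,f)=\beta-\beta\ep-\Gamma,\qquad u\cdot M_fu=1-\delta .
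\end{equation}
The weights $1-p|x|$ and $p|x|-x^2$ have mean zero and change sign once, from $+$
to $-$, as $|x|$ increases. Together with $a\ge0$, this gives
\begin{equation}\label{order}
0\le\Gamma\le\ep,\qquad \ep+\Gamma\le\delta\le2\ep .
\end{equation}

\subsection{Gaussian inequalities}
Let $X_t=tX+\sqrt{1-t^2}\,Y$, where $Y$ is an independent copy of $X$. If $P$ and
$Q$ have Hermite components $P_k$, $Q_k$, then
$\E[P(X)Q(X_t)]=\sum_kt^k\,\E[P_kQ_k]$. Taylor's formula in $t$ yields the known
representation (see \cite{Hu,HPS})
\begin{equation}\label{cov}
\Cov(P,Q)=\E[XP]\cdot\E[XQ]+\int_0^1(1-t)\,
\E\langle D^2P(X),D^2Q(X_t)\rangle\,dt .
\end{equation}
It implies Hu's inequality \cite{Hu}: for convex Lipschitz functions $P$, $Q$,
\begin{equation}\label{hu}
\Cov(P,Q)\ge\E[XP]\cdot\E[XQ].
\end{equation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and $\bar\Phi=1-\Phi$. We record three bounds for Mills' ratio.

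\begin{lemma}\label{mills}
For $\xi\ge0$,
$$\varphi(\xi)\le(\xi+1/p)\bar\Phi(\xi)\le1.19\,\varphi(\xi),\qquad
(\xi+p)\bar\Phi(\xi)\le p^2\varphi(\xi).$$
\end{lemma}
\begin{proof}
With $y=\xi+c$, the function $A\varphi(\xi)/y-\bar\Phi(\xi)$ vanishes at
infinity, and its derivative has the sign of $(1-A)y^2+Acy-A$. For
$(A,c)=(1.19,1/p)$ this sign is always negative, as $1.19/p^2<0.76$. For
$(A,c)=(1,1/p)$ and $(p^2,p)$ the function also vanishes at $\xi=0$, and the sign
changes once, from $-$ to $+$ and from $+$ to $-$ respectively.
\end{proof}

\subsection{Integral functionals}\label{secmain}
Up to constants, $d_2(C,K)^2$ is the functional
\begin{equation}\label{J}
J(K)=\int_{S^{n-1}}(h_K^2+c\,h_K)\,d\te
\end{equation}
with $c=-2h_C$. Our main result describes all its maximizers.

\begin{theorem}\label{main}
Let $n\ge2$ and $C\in\A$. For every $K\in\A$,
\begin{equation}\label{mainineq}
\max_{|v|=1}d_2(C,\Sigma_v)^2-d_2(C,K)^2\ \ge\
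\frac1{100}\Big(\frac\pi2-\E h_K^2\Big),
\end{equation}
and the right side is positive unless $K$ is a segment. The sets of $\A$ farthest
from $C$ are therefore exactly the segments $\Sigma_v$ for which $v$ minimizes
$\int_{S^{n-1}}|v\cdot\te|\,h_C(\te)\,d\te$.
\end{theorem}

\begin{remark}\label{dense}
For $n=2$ and any bounded $c$, the maximizers of \eqref{J} are triangles or
segments \cite{HH}. For $n\ge3$, in contrast, any nonempty open subset
$\mathcal N$ of $\A$ contains all the maximizers for some smooth $c$. Indeed,
$\mathcal N$ contains an indecomposable set $K_0$ \cite[Theorem 3.2.14]{Sch},
which is an extreme point of the compact convex set $\A\subset C(S^{n-1})$. Open
slices form a neighborhood base at an extreme point (Choquet's lemma), so some
continuous linear functional is larger at $K_0$ than its maximum on
$\A\setminus\mathcal N$. By compactness we may take it to have a smooth density
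$c_0$, and $c=tc_0$ works for large $t$. Thus the proof has to use the hypothesis
on $C$ from the start.
\end{remark}

\section{The farthest convex set}\label{sec3}
\subsection{Introduction}
From now on $K,C\in\A$, $f=h_K$ and $g=h_C$. Put
$$D:=\beta-\Var f=\frac\pi2-\E f^2,\qquad
\kappa:=\min_{|v|=1}\Cov(h_v,g),\qquad L:=\kappa-\Cov(f,g).$$
The left side of \eqref{mainineq} equals $D-2L$, so that \eqref{mainineq} reads
\begin{equation}\label{goal}
L\le0.495\,D .
\end{equation}
We begin with two lower bounds for $D$. The first also proves the positivity
asserted in Theorem \ref{main}.

\begin{theorem}\label{var}
For every $K\in\A$,
$$D\ge\Big(\frac\pi4-\frac1\pi\Big)\big(1-|M_f|^2\big).$$
The right side is positive unless $K$ is a segment.
\end{theorem}
\begin{proof}
For fixed $X,Y$, the function $H(\te)=f(X\cos\te+Y\sin\te)$ is the support
function of a planar convex set, so $H''+H$ is a nonnegative measure. By rotation
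invariance of the pair $(X,Y)$,
$$y(\te):=\E[H(0)H(\te)]
=\E\,\frac1{2\pi}\int_0^{2\pi}H(\alpha)H(\alpha+\te)\,d\alpha .$$
Hence $\nu:=(\partial_\te^2+1)^2y$ is a nonnegative measure on the circle. Also
$y(\te)=\sum_k(\cos\te)^k\,\E f_k^2$. Thus $y$ is even, continuous, smooth on
$(0,\pi)$, and
$$y(0)=\E f^2,\qquad y(\pi/2)=1,\qquad y'(\pi/2)=0,\qquad y''(\pi/2)=|M_f|^2 .$$

Let $\chi$ be the even function vanishing for $\pi/2\le|\te|\le\pi$ and given on
$[0,\pi/2]$ by
$$\chi(\te)=\tfrac2\pi\,\te\sin\te-\sin\te+\te\cos\te .$$
It is nonnegative, because $1/\te-\cot\te$ increases to $2/\pi$ on this interval.
It solves $(\partial_\te^2+1)^2\chi=0$ on $(0,\pi/2)$, and is $C^2$ near $0$ with
$\chi'''(0+)=-2$. At $\pi/2$, from the left,
$$\chi=0,\qquad\chi'=\tfrac2\pi-\tfrac\pi2,\qquad
\chi'''+2\chi'=-\tfrac2\pi-\tfrac\pi2 .$$
We may integrate by parts, since $y$ is smooth near $\pm\pi/2$, while near $0$ it
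is continuous and $(\partial_\te^2+1)^2\chi$ is a measure. This gives
$$0\le\frac12\int\chi\,d\nu
=-2\,\E f^2+\Big(\frac\pi2-\frac2\pi\Big)|M_f|^2+\frac\pi2+\frac2\pi ,$$
which is the stated inequality.

Since $M_f\ge0$ has trace one, $|M_f|\le1$. Equality forces $\delta_u=0$, and
hence $w_u=1$, for some $u$. Then $K$ contains a segment of length $2p$. That
segment has the same mean width as $K$, so it is all of $K$.
\end{proof}

The second bound is better when $K$ is very close to a segment. It involves
\begin{equation}\label{eta}
\ep_*:=\min_u\ep_u,\qquad
\eta:=\min_u(\beta\ep_u+\Gamma_u)=\beta-\max_u\Cov(h_u,f).
\end{equation}

\begin{lemma}\label{thin}
We have
$D\ge2(1-\ep_*)\eta+\frac\pi2\ep_*^2-\ep_*\sqrt{6\pi\ep_*(1+2\ep_*)}$.
\end{lemma}
\begin{proof}
Let $u$ be the direction of a diameter of $K$, so that $\ep=\ep_*$. Let $f^\circ$
be the support function of $K$ with respect to the midpoint of that diameter, and
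$e=f^\circ-wh_u$. Then $e\ge0$, $\E e=\ep$, and $e(x,z)$ decreases as $x$ moves
away from $0$ on either side. As $f$ is orthogonal to linear functions,
$$\Var f\le\Var f^\circ=2w\Cov(h_u,f)-w^2\beta+\E e^2-\ep^2 .$$
Therefore $D\ge2w\eta+\frac\pi2\ep^2-\E e^2$. With $\bar e(z)=\E_xe$ and
$h(z)=e(0,z)$ we have $\E e^2\le\E[h\bar e]$. By the Cauchy--Schwarz inequality
it is enough to show that
\begin{equation}\label{two}
\E\bar e^2\le6\ep^2,\qquad \E h^2\le\pi\ep(1+2\ep).
\end{equation}

The function $\bar e$ is convex, and for $t\ge1$ homogeneity gives
$$\bar e(tz)=t^2\int e(x,z)\varphi(tx)\,dx\le t^2\bar e(z).$$
Let $q(s)\ge0$ be the quantile of $\bar e$ of order $\Phi(s)$. For $s>0$ the
convex set $S=\{\bar e\le q(s)\}$ has Gaussian measure at least $\Phi(s)$. By
separation it contains the centered ball of radius $s$. Thus $tS=S+(t-1)S$
contains the $(t-1)s$-neighborhood of $S$, which has measure at least $\Phi(ts)$
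by the Gaussian isoperimetric inequality \cite{Bo}. It follows that
$q(ts)\le t^2q(s)$. Put $q_0(s)=2\ep s_+^2$. Then $q-q_0$ has Gaussian mean zero
and changes sign at most once, from $+$ to $-$. Since $q+q_0$ is nondecreasing,
$\E\bar e^2=\E q^2\le\E q_0^2=6\ep^2$.

Next, convexity in $x$ gives
$\frac12(f^\circ(x,z)+f^\circ(-x,z))\ge\max(h(z),wp|x|)$. With $\xi=h(z)/(wp)$
and $I(s):=\int_0^s\exp(-x^2/2)\,dx$, we deduce
$$w+\bar e(z)\ge w\Big(1+\int_0^\xi I(s)\,ds\Big)\ge w\sqrt{1+\xi^2}.$$
The last step holds because $I(s)-s/\sqrt{1+s^2}$ vanishes at $0$, increases, and
then decreases to $p-1>0$. Hence $h^2\le p^2(2w\bar e+\bar e^2)$, and the second
inequality in \eqref{two} follows from the first.
\end{proof}

\subsection{The farthest convex set in the plane}
For $n=2$ the characterization is that of \cite{HH}. The following argument gives
the quantitative form.

\begin{proof}[Proof of Theorem \ref{main} for $n=2$]
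Let $\mu$, $\nu$ be the measures $f''+f$, $g''+g$ on the circle, normalized to
have mass one. Their Fourier coefficients satisfy $\mu_{\pm1}=\nu_{\pm1}=0$. Up
to a common positive factor, which we suppress,
$$d_2(C,K)^2=\sum_{k\ge2}\frac{|\mu_k-\nu_k|^2}{(k^2-1)^2},\qquad
D=\sum_{k\ge2\text{ even}}\frac{1-|\mu_k|^2}{(k^2-1)^2}
-\sum_{k\ge3\text{ odd}}\frac{|\mu_k|^2}{(k^2-1)^2}.$$
For $k=2m-1$ and $\zeta=e^{2i\te}$, Taylor's formula in the unit disc gives
$$|\zeta^m-\mu_2^m-m\mu_2^{m-1}(\zeta-\mu_2)|\le\tfrac18(k^2-1)|\zeta-\mu_2|^2 .$$
Integrating the expression on the left against $e^{-i\te}d\mu$, we get
$|\mu_k|\le\frac18(k^2-1)(1-|\mu_2|^2)$. Consequently
$$S:=\sum_{k\ge3\text{ odd}}\frac{|\mu_k|}{(k^2-1)^2}\le\frac{1-|\mu_2|^2}{32},
\qquad D\ge\Big(\frac19-\frac1{32}\Big)(1-|\mu_2|^2).$$
The segment with normals $\pm e^{i\alpha}$ has coefficients $e^{ik\alpha}$ for
even $k$ and $0$ for odd $k$. If $\alpha$ is chosen with law $\mu$, its mean
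squared distance from $C$ exceeds $d_2(C,K)^2$ by at least
$D-2S\ge\frac5{23}D$.
\end{proof}

\subsection{The farthest convex set in dimension $n\ge3$}
We need upper bounds for $L$. We first collect what will be used about $C$. Let
$m$ be the least eigenvalue of $M_g$, and $\kappa_n:=n/(\E|X|)^2-1$. Then
$$\kappa_3=\frac{3\pi}8-1<0.1781,\qquad \kappa_4=\frac{32}{9\pi}-1<0.1318,\qquad
\kappa_n\le\frac1{2n-1}.$$
For the last bound, note that $|X|$ is $1$-Lipschitz and has no Hermite component
of degree one, so $\Var|X|\le1/2$. In particular $\kappa_n\le\kappa_3$. For a
unit vector $u$, put
$$\tau:=\Cov(h_u,g)-\kappa\ge0,\qquad\sigma:=\E[\sgn(x)g],\qquad
B_g:=\E[\sgn(x)\,z\,g].$$

\begin{lemma}\label{lemC}
We have $0\le\kappa\le\min(\kappa_n,\beta m)$ and, for every $u$,
$$\kappa+|\sigma|\le\frac14,\qquad
\frac{g(\pm u)}p\le\frac34+\frac2\pi\tau,\qquad |B_g|^2\le\frac4\pi\tau .$$
\end{lemma}
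\begin{proof}
Inequality \eqref{hu} gives $\kappa\ge0$. The average of $h_v$ over $v$ is
$|X|/\E|X|$, whose covariance with $g$ is $\kappa_n$. So $\kappa\le\kappa_n$.

Up to an affine function, the convex function $x\mapsto\E_zg$ is a positive
mixture of the functions $(\pm x-\xi)_+$, $\xi\ge0$. The weights $x^2-1$,
$p|x|-1$ and $\sgn x-x/p$ are orthogonal to affine functions. Their Gaussian
integrals against $(\pm x-\xi)_+$ are, in this order,
$$\varphi(\xi),\qquad(\xi+p)\bar\Phi(\xi)-\varphi(\xi),\qquad
\pm\big(\varphi(\xi)-(\xi+1/p)\bar\Phi(\xi)\big).$$
Lemma \ref{mills} thus gives $\Cov(h_u,g)\le\beta\,u\cdot M_gu$ and
$|\sigma|\le0.19\,u\cdot M_gu$. The first inequality implies $\kappa\le\beta m$.
As $n\ge3$, we have $u\cdot M_gu\le1-2m\le1-2\kappa/\beta$, and so
$$\kappa+|\sigma|\le0.19+(1-0.38/\beta)\kappa_3<1/4 .$$

Let $\E_\pm$ denote expectation conditioned on $\pm x>0$. Since $s(C)=0$ and
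$\E_zg\ge g(x,0)$, we have $\E[|x|g]=\E_\pm[|x|g]\ge g(\pm u)$. Hence
$g(\pm u)/p\le\frac2\pi(1+\kappa+\tau)$, and $\frac2\pi(1+\kappa_3)=\frac34$.

Finally, let $F(\te)=\E[h_{v(\te)}g]\ge1$, where $v(\te)$ runs along a great
circle at unit speed. In the coordinates $(x,z)$ attached to $v(\te)$, with $z_1$
along $v'(\te)$, differentiation gives $F''+F=\E[z_1^2g(0,z)]$. Now $g(0,\cdot)$
is a support function in $\R^{n-1}$, whose matrix $M$ is nonnegative with trace
$\E g(0,z)\le\E g=1$. Thus $F''+F\le2$ and $F''\le1$. If $v(0)=u$, it follows
that $\tau\ge F'(0)^2/2$. Since $F'(0)=pB_g\cdot v'(0)$, the last assertion
follows.
\end{proof}

The first bound for $L$ ignores the shape of $K$. Set $\omega:=0.0802$.

\begin{lemma}\label{far}
Every support function $h$ satisfies $\kappa\,\E h-\Cov(h,g)\le\omega\,\E h$.
\end{lemma}
\begin{proof}
We use \eqref{cov}, whose first term vanishes and whose integrand is nonnegative.
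In the joint density of $(X,X_t)$ we bound $X\cdot X_t$ from below by
$-|X||X_t|$. The Hessians are homogeneous of degree $-1$, so the radial and
angular integrals separate. We find
$$\Cov(h,g)\ge j_n\langle M_h,M_g\rangle,\qquad
j_n:=\int_0^1(1-t)(1-t^2)^{n/2-1}\,\E e^{-tRS}\,dt,$$
where $R$, $S$ are the lengths of independent standard Gaussian vectors in
$\R^{n-1}$. Since $\langle M_h,M_g\rangle\ge m\,\E h\ge\kappa\,\E h/\beta$, it
suffices to check that $\kappa_n(1-j_n/\beta)\le\omega$.

For $n\ge7$ this follows from $\kappa_n\le1/13$. The inequality
$RS\le(R^2+S^2)/2$ gives $j_n\ge\int_0^1\big(\frac{1-t}{1+t}\big)^{n/2}dt$. Hence
$j_4\ge3-4\log2>0.2274$ and $j_5,j_6\ge6\log2-4>0.15888$, which is enough for
$n=4,5,6$. For $n=3$, put $t=\cos\te$ and differentiate the identity
$\int_0^\infty\!\int_0^\infty e^{-(r^2+s^2)/2-trs}\,dr\,ds=\te/\sin\te$ in $t$.
We obtain $\E e^{-tRS}=(\sin\te-\te\cos\te)/\sin^3\te$, whence
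$$j_3=\frac\pi2-2+\int_0^{\pi/2}\te\tan\frac\te2\,d\te
=\frac\pi2-2+2G-\frac\pi2\log2>0.3139,$$
where $G=0.915965\ldots$ is Catalan's constant. Then
$\kappa_3(1-j_3/\beta)<0.08017$.
\end{proof}

As $K$ approaches a segment, $D$ tends to zero and Lemma \ref{far} no longer
suffices. We then apply it only to a smaller and rounder linear image of $K$, and
treat the remainder by monotonicity. Given $u$ and $0\le\lambda<1$, let
$$\hat f(x,z):=\lambda f(\lambda x,z),\qquad
\rho(x):=1-\varphi(x/\lambda)/\varphi(x)\in[0,1],$$
with $\rho=1$ if $\lambda=0$. The support function $\hat f$ has normalized width
$\lambda^2w$ and profile $\lambda a(\lambda x)$. We denote its other parameters
by $\hat\ep$ and $\hat\Gamma$, and put
$$B:=\E[\sgn(x)\,z\,(f-\hat f)]=\E[\sgn(x)\rho(x)\,z\,f].$$

\begin{proposition}\label{key}
If $w':=(1-\lambda^2)w-\frac2\pi\Gamma$ is positive, then
$$L\le\omega(\lambda^2w+\hat\ep)+\frac14(\ep-\hat\ep)
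+\frac34(\Gamma-\hat\Gamma)+\frac{|B|^2}{\pi w'} .$$
\end{proposition}
\begin{proof}
Let $\tilde f=f-\hat f$. We first condition on $x>0$. For a bounded nonincreasing
function $e$ of $x>0$, put $\tilde e(x)=e(x)-\lambda e(\lambda x)$. A change of
variable gives $\E_+\tilde e=\E_+[\rho e]$. We claim that
\begin{equation}\label{cheb}
\E_+[\tilde e\,Q]\ge\E_+\tilde e\ \E_+Q\qquad
\text{for every integrable nonincreasing }Q(x).
\end{equation}
Constants give equality, so by linearity we may take for $e$ the indicator of
$(0,\xi)$. Then $\tilde e=1-\lambda$ on $(0,\xi)$ and $\tilde e\le0$ elsewhere,
while $0\le\E_+\tilde e\le1-\lambda$. Hence
$(\tilde e-\E_+\tilde e)(Q-Q(\xi))\ge0$, which proves \eqref{cheb}.

For each $z$ we apply this to $e(x,z)=f(x,z)-f(u)x$, for which
$\tilde e=\tilde f-(1-\lambda^2)f(u)x$. Put
$$\ep_+=\E_+\tilde e,\qquad\Gamma_+=\E_+[(1-px)\tilde e].$$
We have $\ep_+\ge0$ because $\E_ze\ge0$, and $\Gamma_+\ge0$ by \eqref{cheb}. Now
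take $Q=g(x,z)-g(u)x$ in \eqref{cheb}. The averages in $x$ of $\tilde e$ and of
$Q$ are both convex in $z$, the first because $\rho\ge0$. We can therefore apply
\eqref{hu} to them in the variable $z$. As $\E_+g=1+\sigma$ and
$\E_+[zg]=B_g$, we get
$$\E_+\big[\tilde e\,(g-g(u)x)\big]\ge
\ep_+\Big(1+\sigma-\frac{g(u)}p\Big)+\E_+[z\tilde f]\cdot B_g .$$
Since $p\,\E_+[xg]=1+\kappa+\tau$, this can be rewritten as
$$\E_+[\tilde fg]\ge(1-\lambda^2)\frac{f(u)}p(1+\kappa+\tau)+\ep_+(1+\sigma)
-\frac{g(u)}p\Gamma_++\E_+[z\tilde f]\cdot B_g .$$

The same holds on $x<0$, with $-u$, $-\sigma$, $-B_g$ in place of $u$, $\sigma$,
$B_g$. The mean of $\ep_\pm$ is $\ep-\hat\ep$, that of $\Gamma_\pm$ is
$\Gamma-\hat\Gamma\le\Gamma$, and $\E\tilde f=(1-\lambda^2)w+\ep-\hat\ep$.
Averaging the two inequalities and using Lemma \ref{lemC}, we obtain
$$\kappa\,\E\tilde f-\Cov(\tilde f,g)\le\frac14(\ep-\hat\ep)
+\frac34(\Gamma-\hat\Gamma)-w'\tau+2|B|\sqrt{\tau/\pi}.$$
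The last two terms add up to at most $|B|^2/(\pi w')$. It remains to add the
inequality of Lemma \ref{far} for $h=\hat f$.
\end{proof}

We shall use $\lambda=0$ and $\lambda=3/10$. For the second value, the terms in
Proposition \ref{key} are controlled by two computations in one variable.

\begin{lemma}\label{onedim}
Let $\lambda=3/10$ and let $u$ be an eigenvector of $M_f$. Then
$$\omega\hat\ep+\frac14(\ep-\hat\ep)+\frac34(\Gamma-\hat\Gamma)\le0.31\,\delta,
\qquad|B|\le\frac\delta3 .$$
\end{lemma}
\begin{proof}
The first inequality is linear in the profile, which is a limit of positive
combinations of functions $(\xi-|x|)_+$. For such a function it reads
$U(\xi)\le\lambda^2V(\xi/\lambda)$, where, with $\gamma=3p/4=0.93998\ldots$,
\begin{align*}
U(\xi)&=\int_0^\xi(\xi-x)(0.38-\gamma x+0.31x^2)\,e^{-x^2/2}dx,\\
V(\xi)&=\int_0^\xi(\xi-x)(1-\omega-\gamma x)\,e^{-x^2/2}dx .
\end{align*}
In terms of $I(\xi)=\int_0^\xi e^{-x^2/2}dx$,
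\begin{align*}
U'(\xi)&=0.69\,I(\xi)-0.31\,\xi e^{-\xi^2/2}-\gamma(1-e^{-\xi^2/2}),\\
V(\xi)&=(1-\omega)\big(\xi I(\xi)-1+e^{-\xi^2/2}\big)-\gamma(\xi-I(\xi)).
\end{align*}
The function $V''$ decreases on $[0,1]$ and is negative on $[1,\infty)$. Moreover
$V(1)>0.289$, $V(3)>0.894$ and $V'(\infty)>0.212$. Hence $V\ge0.289\,\xi^2$ on
$[0,1]$, $V\ge0.289\,\xi$ on $[1,3]$, and $V'\ge0.212$ on $[1,\infty)$.

The function $U'$ increases up to $\xi_1=0.4803\ldots$, decreases up to
$2.55\ldots$, and then increases to the negative limit $0.69p-\gamma$. Moreover
$U'(\xi_1)<0.085$ and $U'(0.9)<0.048$. Therefore
\begin{align*}
U(\xi)&\le0.19\,\xi^2\le\lambda^2V(\xi/\lambda)&&\text{on }[0,0.3],\\
U(\xi)&\le0.085\,\xi\le\lambda^2V(\xi/\lambda)&&\text{on }[0.3,0.9],\\
U'(\xi)&\le0.048\le\lambda V'(\xi/\lambda)&&\text{on }[0.9,\infty),
\end{align*}
and the first inequality is proved.

For the second, let $c=(1-\lambda)p=0.8773\ldots$ and
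$k(x)=\int_{|x|}^\infty(\rho(t)-ct)\varphi(t)\,dt$. The choice of $c$ makes
$k(0)=0$. We claim that
\begin{equation}\label{kbound}
|k(x)|\le\tfrac13|x|\varphi(x).
\end{equation}
Let $x\ge0$. On $[0,0.6]$ we have $k/\varphi\le c(e^{x^2/2}-1)\le x/3$. For
$x\ge0.6$, Lemma \ref{mills} gives $k\le\bar\Phi-c\varphi\le0$. For the lower
bound, note that $k+x\varphi/3$ vanishes at $0$ and at infinity. Its derivative
is $(e^{-91x^2/18}-q)\varphi$, where
$$3q(x)=(x-3c/2)^2+r^2,\qquad r^2=2-9c^2/4>1/4 .$$
Since $(\log q)''\ge-1/(4r^2)>-1$, the function $\log q+91x^2/18$ is convex, and
it is negative at $0$. The derivative thus changes sign once, from $+$ to $-$,
and \eqref{kbound} follows.

For $f$ smooth away from the origin and any $u$, integration by parts,
\eqref{kbound} and $D^2f\ge0$ give
$$\big|\E[(\sgn(x)\rho(x)-cx)\,z\,f]\big|
\le\tfrac13\,\E|x\,\partial_x\nabla_zf|
\le\tfrac13\big(\E[x^2\partial_x^2f]\ \E\Delta_zf\big)^{1/2}.$$
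Here $\E\Delta_zf=\E[(2-x^2)f]=\delta$. By Euler's relation,
$\E_z\Delta_zf=\E_z(f-x\partial_xf)$, so $\E[x^2\Delta_zf]=\E[(4x^2-x^4)f]$. Thus
$$\E[x^2\partial_x^2f]=\E[(2-5x^2+x^4)f]=\delta-\E[x^2\Delta_zf]\le\delta .$$
The resulting bound $\delta/3$ extends to every $f$ by approximation. If $u$ is an
eigenvector of $M_f$, then $\E[xzf]=0$, and the quantity estimated is $|B|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $n\ge3$]
Let $u$ be an eigenvector for the largest eigenvalue of $M_f$, which is
$1-\delta$ by \eqref{ident}. Then $1-|M_f|^2\ge\max(2\delta(1-\delta),\delta)$,
and Theorem \ref{var} gives
\begin{equation}\label{budget}
0.495\,D\ge0.4624\,\max\big(\delta(1-\delta),\delta/2\big).
\end{equation}
We prove \eqref{goal} in three ranges of $\delta$.

\smallskip\noindent\emph{Case 1: $\delta\ge0.225$.}
The right side of \eqref{budget} exceeds $0.0806$, while $L\le\omega$ by Lemma
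\ref{far}.

\smallskip\noindent\emph{Case 2: $0.06\le\delta\le0.225$.}
Take $\lambda=3/10$. By \eqref{order} we have $1-\delta\le w\le1-\delta/2$ and
$\Gamma\le\delta/2$, so $w'>0.633$. Proposition \ref{key} and Lemma \ref{onedim}
give
$$L\le0.007218\,(1-\delta/2)+0.31\,\delta+0.056\,\delta^2 .$$
By \eqref{budget},
$$L-0.495\,D\le0.5184\,\delta^2-0.156\,\delta+0.007218 .$$
This convex polynomial is negative at both ends of the interval.

\smallskip\noindent\emph{Case 3: $\delta\le0.06$.}
By \eqref{order} and \eqref{eta},
\begin{equation}\label{de}
\delta\ge\eta+(1-\beta)\ep_*\ge\eta+0.429\,\ep_* .
\end{equation}
We apply Proposition \ref{key} with $\lambda=0$, this time in a direction $v$
that maximizes $\Cov(h_v,f)$. The spherical gradient of that function is $pB$, so
$B=0$. Also $\beta\ep_v+\Gamma_v=\eta\le0.06$, so $w'>0$. We obtain
\begin{equation}\label{Lthin}
L\le\tfrac14\ep_v+\tfrac34\Gamma_v\le0.75\,\eta-0.178\,\ep_* .
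\end{equation}
If the right side is at most $0.4346\,\delta$, we conclude by \eqref{budget}.
Otherwise \eqref{de} gives first $\eta>1.155\,\ep_*$ and then $\ep_*<0.038$. The
function $\sqrt{6\pi s(1+2s)}-\pi s/2$ is increasing, and is less than $0.819$ at
$s=0.038$. Lemma \ref{thin} therefore gives
$0.495\,D\ge0.952\,\eta-0.406\,\ep_*$. Together with \eqref{Lthin}, this yields
$$0.495\,D-L\ge0.202\,\eta-0.228\,\ep_*\ge0 .$$

This proves \eqref{mainineq}. The description of the optimal directions follows
from $d_2(C,\Sigma_v)^2=\pi/2+\E g^2-2\,\E[h_vg]$.
\end{proof}

\begin{remark}
Theorem \ref{main} holds for every convex set $C$ with $\E h_C\le1$, wherever its
Steiner point lies. Indeed, translating $C$ or adding a ball to it changes
$d_2(C,\cdot)^2$ only by a constant on $\A$. For $n\ge3$ some bound on the size
of $C$ is necessary, by Remark \ref{dense}, because every smooth function on the
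sphere is of the form $-2h_C$ up to an additive constant.
\end{remark}

\begin{remark}
For the Hausdorff distance the passage to higher dimensions is much easier.
McMullen's theorem \cite{McM} gives $0\le h_K\le p$ on the unit sphere for
$K\in\A$. At each point of the sphere both bounds are attained by segments, so
some segment is always among the farthest sets.
\end{remark}

\end{document}
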